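# Divergence of preconditioned stochastic gradient MCMC with a vanishing forgetting rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioned stochastic gradient Langevin dynamics rescales each coordinate by a moving average of squared gradients. To remove the resulting bias, Wang, Deng and Lin let the forgetting rate of this average decay, $\omega_k\asymp k^{-\gamma}$. We determine how far this remedy can go, with the latent variables held fixed and step sizes $\epsilon_k\asymp k^{-a}$, $0<a<1$. We construct one smooth posterior on $\mathbb R^2$, with a Cauchy prior and bounded Lipschitz stochastic gradients, on which the sampler escapes to infinity with positive probability for every $a$ and every $\gamma<1$. For $a<\gamma<\min(1,2a)$ and $d\ge2$, the worst-case growth of the Kullback–Leibler divergence, over $d$-dimensional targets with bounded Lipschitz stochastic gradients, has exact order $d\sum_{j\le k}\omega_j$. For $a>1/2$, the exponent $\gamma=1$ is the boundary: the sampler converges on all such targets if $\gamma>1$ and the moving average has a suitably randomized start. Divergence also occurs with exact gradients. For a balanced softmax model with at least three classes and Cauchy priors, we compute the speed of escape when $a<\gamma<(1+a)/2$. The case $\gamma=1$ is left open.

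## 1. Introduction

Stochastic gradient Langevin dynamics (SGLD) [2] samples a posterior by adding Gaussian noise to stochastic gradient steps. When the parameters have very different scales, it is often combined with the RMSprop preconditioner [3]. This preconditioner depends on the trajectory, and the drift that would compensate for the dependence is dropped in practice. For a constant forgetting rate, Rensmeyer and Niggemann [5] showed in one dimension that the small-step limit has the wrong stationary density.

The PSGLD-SA algorithm of Wang, Deng and Lin [1] updates the preconditioner by stochastic approximation instead. Its forgetting rate is $\omega_k=c_1(c_2+k)^{-\gamma}$ with $\gamma\in(1/2,1]$. Corollary 1 of [1] asserts weak convergence up to a controllable bias, under smoothness and boundedness hypotheses on a Poisson equation taken from [4]. It is natural to hope that smoothness of the target would suffice, at least when $\omega_k/\epsilon_k\to0$. In that regime the preconditioner is almost constant over any fixed span of diffusion time, and every constant preconditioner preserves the posterior.

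In general, the theory of adaptive MCMC asks for a stability condition in addition to diminishing adaptation [6]. The work closest to ours is the example of Łatuszyński, Roberts and Rosenthal [7], an adaptive Gibbs sampler that climbs a diagonal staircase to infinity. Its adaptation rule and its schedule are both designed to cause the escape. Brown and Rosenthal [8] give lower bounds on convergence rates that hold for every adaptation strategy, so these do not isolate harm caused by adaptation. Tan and Chen [9] prove divergence of a preconditioned ensemble Langevin scheme, but the cause there is numerical instability from an unbounded preconditioner.

In this work the adaptation rule is that of [1], the preconditioner is bounded above and below, and the step size $\epsilon_k\asymp k^{-a}$ tends to zero. We only choose the target, among those with bounded Lipschitz stochastic gradients. We prove four results.

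- One two-dimensional posterior makes the sampler diverge with positive probability for all $a\in(0,1)$ and all $\gamma<1$ (Theorem 1).
- For $d\ge2$ and $a<\gamma<1$, the Kullback–Leibler divergence can grow like $d\sum_{j\le k}\omega_j$. If also $\gamma<2a$, it cannot grow faster (Theorem 2).
- For $a>1/2$, SGLD converges on all these targets. So does PSGLD-SA with $\gamma>1$ and a randomized start (Theorem 3).
- With exact gradients and $a<\gamma<(1+a)/2$, the logits of a balanced softmax model with Cauchy priors diverge with positive probability, at an explicit speed (Theorem 4).

All our examples have heavy-tailed priors. They do not cover the Gaussian–Laplace priors of [1], and we do not claim that they satisfy the hypotheses of its Corollary 1. They show that some hypothesis beyond smoothness is needed for every $\gamma<1$.

Several ideas come from elsewhere. The diagonal geometry is borrowed from [7]. The mechanism resembles the self-propelled elastic dimer of [10], and the upper bound is a version of the second law of thermodynamics with feedback [11]. It is known that Adam-type optimizers move along the shift symmetry of softmax [12, 13]; Theorem 4 concerns a sampler with vanishing adaptation and a proper prior. The proofs use perturbed test functions [14], the Girsanov comparison of [15], and weighted occupation measures as in [16].

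Section 2 fixes the algorithms, and Section 3 constructs the posteriors. Section 4 contains the divergence and convergence results, Section 5 treats the softmax model, and Section 6 concludes. The longer proofs are in the appendices.

## 2. SGLD and preconditioned SGLD with stochastic approximation (PSGLD-SA)

Let the posterior on $\mathbb R^d$ be $\pi\propto e^{-U}$, where
$$U=\frac1N\sum_{j=1}^N U_j,\qquad U_j(\beta)=-\log p(\beta)-N\log p(d_j\mid\beta).$$
We call the target **regular** if $\int e^{-U}<\infty$ and each $U_j$ is $C^2$ with bounded gradient and bounded Hessian. The case $N=1$ corresponds to exact gradients.

Let $J_k$ be uniform on $\{1,\dots,N\}$ and $Z_k\sim\mathcal N(0,I_d)$, all independent. Fix $\eta>0$ and put $G(v)=1/(\eta+\sqrt v)$. For a vector $v$, $G(v)$ is the corresponding diagonal matrix. Starting from $\beta_1\in\mathbb R^d$ and $V_0\in[0,\infty)^d$, PSGLD-SA is
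$$
\begin{aligned}
g_k&=\nabla U_{J_k}(\beta_k),\\
V_k&=(1-\omega_k)V_{k-1}+\omega_k\,g_k\circ g_k,\\
\beta_{k+1}&=\beta_k-\epsilon_kG(V_k)g_k+\sqrt{2\epsilon_kG(V_k)}\,Z_k .
\end{aligned}\tag{1}
$$
This is Algorithm 2 of [1] at temperature one, with fixed latent variables and no pruning. The two weights in $V_k$ follow the displayed equations and the analysis in Section 4 of [1]; its pseudocode interchanges them. SGLD is (1) with $G$ replaced by the identity. We write $\mu_k$ for the law of $\beta_k$.

**Assumption 1.** We have $\epsilon_k>0$ and $\omega_k\in(0,1]$. For all large $k$,
$$\epsilon_k=c_0k^{-a},\qquad \omega_k=c_1(c_2+k)^{-\gamma},$$
where $0<a<1$ and $c_0,c_1,\gamma>0$.

This assumption is in force throughout. Define
$$t_k=\sum_{j<k}\epsilon_j,\qquad \Omega_k=\sum_{j\le k}\omega_j,\qquad \tau_k=\frac{\epsilon_k}{\omega_k}.$$
Here $t_k$ is the elapsed diffusion time, and $\tau_k$ is the length of the preconditioner's memory in the same units. If $\gamma<1$, put $b=(\gamma-a)/(1-a)<1$. Then, for some $c_\tau>0$,
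$$\tau_k\sim c_\tau t_k^{\,b},\qquad \frac{t_k}{\tau_k}\sim(1-b)\Omega_k,\qquad |\tau_{k+1}-\tau_k|=o(\epsilon_k).\tag{2}$$

## 3. Posteriors with a widening valley

For $x\in\mathbb R^2$ and a width function $\ell$, put
$$R=(64+|x|^2)^{1/2},\quad L=\ell(R),\quad D=x_1-x_2,\quad y=D/L,\quad T=\tanh y .$$
We take $N=4$ and
$$U=u(R)+\log\cosh y,\qquad U_j=U+\sqrt{4+2T}\,\cos(x_1+j\pi/2).\tag{3}$$
Two choices of $\ell$ and $u$ are used:
$$\ell(R)=\frac{R}{\log^2R},\qquad u(R)=3\log R;\tag{F1}$$
$$\ell(R)=\Lambda R^p,\qquad u(R)=\frac{\theta R^{1-p}}{(1-p)\Lambda},\qquad 0<p<1,\quad \Lambda,\theta>0.\tag{F2}$$
In case (F1), the posterior is a bivariate Cauchy prior $R^{-3}$ times four bounded likelihood factors.

In both cases, on $[8,\infty)$, $\ell$ increases to infinity, $\ell(R)/R$ decreases to zero, and $\int^\infty\ell(R)R^{-2}dR<\infty$. Differentiation gives, with an absolute constant $C$,
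$$|\nabla^iL^{\pm1}|\le CL^{\pm1}R^{-i},\qquad |\nabla^iy|\le CL^{-1}R^{1-i},\qquad i=1,2,3.\tag{4}$$
In particular, the targets are regular.

The idea behind (3) is as follows. The potential has a valley of width $L$ along the diagonal, and the first coordinate of the stochastic gradient has second moment close to $2+T$. When $x_1$ is ahead of $x_2$, the preconditioner slows $x_1$ down, so $x_2$ does more of the work of closing the gap. When $x_1$ is behind, it is sped up and does more of that work itself. The net effect moves the pair up the valley.

This works if the memory $\tau_k$ is at most the time $L^2$ needed to cross the valley. The memory keeps growing, but so does the width of the valley at the sampler's position. The next result, proved in Appendix A, makes this precise. We write $R_k,L_k,D_k$ for the values at $\beta_k$.

**Proposition 1.** There are $\delta,K_*>0$, depending only on $\eta$, with the following property. Let $\gamma<1$, and take (F1), or (F2) with $\theta\le\delta$. Suppose that for all large $k$ and all $R\ge8$,
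$$K_*R\,\ell(R)\ge t_k\quad\Longrightarrow\quad\ell(R)^2\ge\tau_k.\tag{5}$$
Then the event
$$\mathcal A=\{K_*R_kL_k\ge t_k\text{ for all large }k\}$$
has positive probability for every $(\beta_1,V_0)$. For fixed $V_0$ and $\beta_1=(s,s)$, its probability tends to $1$ as $s\to\infty$.

## 4. Divergence and convergence results

The first result uses a single target, which does not depend on the tuning parameters.

**Theorem 1.** Take the target (3) with (F1). For every $\eta>0$, every schedule with $\gamma<1$, and every $(\beta_1,V_0)$, PSGLD-SA satisfies
$$\mathbb P\big(|\beta_k|/\sqrt{t_k}\to\infty\big)>0 .$$
For fixed $V_0$ and $\beta_1=(s,s)$, this probability tends to $1$ as $s\to\infty$. In particular, $\mu_k$ does not converge weakly to any probability measure.

*Proof.* Since $\ell(R)\le R$, the premise of (5) gives $R\ge(t_k/K_*)^{1/2}$. Hence $\ell(R)^2\ge t_k^{1-o(1)}$, which exceeds $\tau_k$ for large $k$ by (2). So Proposition 1 applies. On $\mathcal A$ we eventually have $R_k^2/t_k\ge(\log^2R_k)/K_*$, and the right side tends to infinity. ∎

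Next we find how fast the sampler can move away from the posterior.

**Theorem 2.**

(i) There is an absolute constant $c>0$ with the following property. For every $d\ge2$, every $\eta>0$, every schedule with $a<\gamma<1$, and every $(\beta_1,V_0)$, there is a regular target with $N=4$ for which
$$\liminf_{k\to\infty}\frac{\mathrm{KL}(\mu_k\|\pi)}{\Omega_k}\ge c\,d .$$

(ii) If $\gamma<\min(1,2a)$, then for every regular target and every $(\beta_1,V_0)$,
$$\limsup_{k\to\infty}\frac{\mathrm{KL}(\mu_k\|\pi)}{\Omega_k}\le d .$$

*Proof.* Part (ii) is proved in Appendix B. For (i), the substitution $(\beta,V,\epsilon_k)\mapsto(\eta\beta,V/\eta^2,\eta\epsilon_k)$, with the target rescaled accordingly, reduces (1) to the case $\eta=1$. Then $\delta$ and $K_*$ are absolute constants.

Let $d=2$, and take (F2) with
$$p=\frac b{2-b},\qquad \theta=\delta,\qquad \Lambda^{2-b}=2c_\tau K_*^{\,b}.$$
Note that $2p/(1+p)=b$ and $(1-p)/(1+p)=1-b$. If $K_*\Lambda R^{1+p}\ge t_k$, then
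$$\ell(R)^2\ge2c_\tau t_k^{\,b},\qquad u(R)\ge\frac{\delta\,t_k^{1-b}}{2c_\tau K_*(1-p)}\sim\frac{\delta\,\Omega_k}{2K_*(1+p)} .$$
The first inequality gives (5). Choose $s$ such that $\mathbb P(\mathcal A)>1/2$ from $(s,s)$, and translate the target so that this point becomes the prescribed $\beta_1$.

Put $c_3=\delta/(4K_*)$ and $E_k=\{u(R)\ge c_3\Omega_k\}$. The second inequality gives $\mu_k(E_k)\ge1/2$ for large $k$. Since $e^{-u/2}$ is integrable, $\pi(E_k)\le Ce^{-c_3\Omega_k/2}$. Therefore
$$\mathrm{KL}(\mu_k\|\pi)\ge\mu_k(E_k)\log\frac1{\pi(E_k)}-\log2\ge\frac{c_3}4\Omega_k-O(1).$$

For general $d$, let $U_j$ be the sum of $\lfloor d/2\rfloor$ such functions on disjoint pairs of coordinates, plus $\log\cosh x_d$ if $d$ is odd. Each pair follows the two-dimensional algorithm. Relative entropy with respect to a product measure is superadditive, so (i) holds with $c=c_3/12$. ∎

The sequences listed in Section 6.1 of [1] have $a=1/3$ and $\gamma=0.7$, so $\omega_k/\epsilon_k\to0$. Theorem 1 applies to them, and Theorem 2(i) gives growth of order at least $d\,k^{0.3}$. They lie just outside the range of Theorem 2(ii).

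The following result, also proved in Appendix B, shows that for $a>1/2$ the divergence is caused by the adaptation.

**Theorem 3.** Let $a>1/2$ and let the target be regular. Then $\mu_k\to\pi$ weakly, from every $\beta_1$, for each of the following algorithms:

(a) SGLD;

(b) PSGLD-SA with $\gamma>1$, with $\omega_k<1$ for all $k$, and with $V_0$ drawn independently from a bounded, compactly supported density.

Theorem 1 holds for each fixed $V_0$, and hence for random $V_0$. Combining the two results gives a dichotomy.

**Corollary 1.** Let $a>1/2$, $\gamma\ne1$ and $\omega_k<1$ for all $k$, and draw $V_0$ as in Theorem 3(b). Then PSGLD-SA converges weakly on all regular targets, in all dimensions, if and only if $\sum_k\omega_k<\infty$.

The condition $\sum_k\omega_k=\infty$ is what lets the preconditioner forget $V_0$. In this family of schedules, it is also what allows divergence.

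## 5. An example with exact gradients

The valley (3) uses mini-batch noise. We now give a standard model in which a full batch does not prevent divergence.

Consider $d\ge3$ classes with logits $\beta\in\mathbb R^d$ and independent standard Cauchy priors. Suppose each class is observed $n\ge1$ times. Then
$$U(\beta)=\Phi(\beta)+\sum_i\log(1+\beta_i^2),\qquad\Phi(\beta)=nd\log\sum_ie^{\beta_i}-n\sum_i\beta_i .\tag{6}$$
With $g_k=\nabla U(\beta_k)$, this is a regular target. Write $\mathbf 1=(1,\dots,1)$.

**Theorem 4.** Let $a<\gamma<(1+a)/2$. For every $\eta>0$ and every $(\beta_1,V_0)$, PSGLD-SA with exact gradients on (6) satisfies, with positive probability,
$$\frac{\beta_k}{\Omega_k}\longrightarrow\frac{d-2}{2nd}\cdot\frac{\sqrt{V_*}}{\eta+\sqrt{V_*}}\;\mathbf 1,\qquad\text{where }V_*=\frac{n^2(d-1)}{nd+1}.\tag{7}$$

The proof is in Appendix C. For three classes observed once each, every logit grows like $\Omega_k/(6+6\sqrt2\,\eta)$ on this event. For $a=1/3$, the theorem includes all $\gamma\in(1/2,2/3)$.

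## 6. Conclusion

A forgetting rate $k^{-\gamma}$ with $\gamma<1$ does not make RMSprop-preconditioned SGLD valid for all regular targets. For $d\ge2$ and $a<\gamma<\min(1,2a)$, the worst-case growth of the relative entropy is $d\,\Omega_k$, up to an absolute constant. For $a>1/2$, summable forgetting rates with a randomized start restore convergence.

We have not settled the endpoint $\gamma=1$, which [1] allows. We also do not know whether divergence is possible with exact gradients when $(1+a)/2\le\gamma<1$.

## References

1. Y. Wang, W. Deng, G. Lin, Bayesian sparse learning with preconditioned stochastic gradient MCMC and its applications, arXiv:2006.16376.
2. M. Welling, Y. W. Teh, Bayesian learning via stochastic gradient Langevin dynamics, ICML, 2011.
3. C. Li, C. Chen, D. Carlson, L. Carin, Preconditioned stochastic gradient Langevin dynamics for deep neural networks, AAAI, 2016.
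4. C. Chen, N. Ding, L. Carin, On the convergence of stochastic gradient MCMC algorithms with high-order integrators, NeurIPS, 2015.
5. T. Rensmeyer, O. Niggemann, On the convergence of locally adaptive and scalable diffusion-based sampling methods for deep Bayesian neural network posteriors, arXiv:2403.08609.
6. G. O. Roberts, J. S. Rosenthal, Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms, J. Appl. Probab. 44 (2007).
7. K. Łatuszyński, G. O. Roberts, J. S. Rosenthal, Adaptive Gibbs samplers and related MCMC methods, Ann. Appl. Probab. 23 (2013), 66–98.
8. A. Brown, J. S. Rosenthal, Upper and lower bounds on the subgeometric convergence of adaptive Markov chain Monte Carlo, arXiv:2411.17084.
9. H. Y. Tan, Y. Chen, Geometric ergodicity of affine invariant ensemble Langevin and its discrete time variants, arXiv:2609.03326.
10. K. V. Kumar, S. Ramaswamy, M. Rao, Active elastic dimers: self-propulsion and current reversal on a featureless track, Phys. Rev. E 77 (2008).
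11. J. M. Horowitz, M. Esposito, Thermodynamics with continuous information flow, Phys. Rev. X 4 (2014).
12. F. Stollenwerk, T. Stollenwerk, Better embeddings with Coupled Adam, ACL, 2025.
13. S. Kar, Why adaptive optimizers underestimate rare tokens, arXiv:2609.37535.
14. H. J. Kushner, Approximation and Weak Convergence Methods for Random Processes, MIT Press, 1984.
15. A. S. Dalalyan, Theoretical guarantees for approximate sampling from smooth and log-concave densities, J. R. Stat. Soc. B 79 (2017).
16. D. Lamberton, G. Pagès, Recursive computation of the invariant distribution of a diffusion, Bernoulli 8 (2002).
17. S. N. Ethier, T. G. Kurtz, Markov Processes: Characterization and Convergence, Wiley, 1986.

## Appendix A. Escape along the valley

In all appendices, $\mathcal F_k$ is the history before $(J_k,Z_k)$ is drawn, $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$, and $\Delta X_k=X_{k+1}-X_k$. Superscripts denote coordinates. In this appendix, the constants $c,C$ and those implicit in $O(\cdot)$ depend only on $\eta$.

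By (3) and (4), wherever $|u'(R)|L\le1$,
$$\nabla U_j=\big(-\sqrt{4+2T}\,\sin(x_1+j\pi/2),\,0\big)+O(1/L).\tag{8}$$

Call step $k$ **$\delta$-good** if the following hold at $x=\beta_k$:

- (G1) $\epsilon_k,\omega_k\le\delta^2$ and $|\Delta\tau_k|\le\delta\epsilon_k$;
- (G2) $1/\delta\le L\le\delta R$, $\ |u'(R)|L\le\delta$, and $|D|\le\delta R$;
- (G3) $V^{(1)}_{k-1}\le8$ and $V_{k-1}^{(2)}\le\delta^2$;
- (G4) $\tau_k\le L^2$.

Write $w=V^{(1)}_{k-1}$ and $v=w-2$. Put $f(w)=1-G(w)/G(2)$ and $F(w)=\int_2^wf$. For $0\le w\le8$,
$$f(w)\,v=\frac{v^2}{(\sqrt w+\sqrt2)(\eta+\sqrt w)}\ge\kappa v^2,\qquad\kappa=\frac1{5(\eta+3)} .$$
Let $K=1+6/\eta$, $\ \lambda=\kappa/(5K^2)$ and $m(x)=x_1/G(2)+\eta x_2$. Our test function is
$$\Psi_k=m(\beta_k)-\frac{\tau_k}LF(w)+\lambda\Big[\frac{\tau_k}L\,vT+\frac\eta{20}LT^2\Big].$$
Whenever $w\le8$, it satisfies
$$|\Psi_k-m(\beta_k)|\le C(L_k+\tau_k/L_k).\tag{9}$$

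**Lemma 1.** There are $\delta,c\in(0,1)$ and $C$, depending only on $\eta$, such that at every $\delta$-good step:

(a) $\mathbb E_k\Delta\Psi_k\ge c\,\epsilon_k/L_k$;

(b) $|\mathbb E_k\Delta\beta_k|\le C\epsilon_k/L_k$ and $\mathbb E_k\big(|\Delta\beta_k|^2+|\Delta\Psi_k|^2\big)\le C\epsilon_k$;

(c) $D_k\,\mathbb E_k\Delta D_k\le0$ if $|D_k|\ge L_k$.

*Proof.* We take $\delta$ small and drop the index $k$ where possible. Put $A=G(w)$ and $B=1/\eta$, so that $1/\eta\le A+B\le2/\eta$.

*One-step moments.* By (8), (G1) and (G3), we have $V_k^{(1)}\le8$ and $G(V_k)=\mathrm{diag}(A,B)+O(\delta)$. By (4) and (G2),
$$L\nabla y=(1,-1)+O(\delta),\qquad L\nabla U=T\,(1,-1)+O(\delta).$$

The matrix $G(V_k)$ is correlated with the current gradient, and we control this by symmetry. The errors $\xi_j=\nabla U_j-\nabla U$ satisfy $\xi_{j+2}=-\xi_j$. The function $r\mapsto G\big((1-\omega)V^{(i)}_{k-1}+\omega r^2\big)$ is even and $\eta^{-2}\sqrt\omega$-Lipschitz. Its values at $\partial_iU+\xi_j^{(i)}$ and $\partial_iU-\xi_j^{(i)}$ therefore differ by $O(\delta/L)$. Hence $\mathbb E_k[G(V_k)\xi_{J_k}]=O(\delta/L)$, and
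$$\mathbb E_k\Delta\beta=\frac\epsilon L\big[(-AT,BT)+O(\delta)\big],\qquad\mathbb E_k\Delta\beta\Delta\beta^{\top}=2\epsilon\big[\mathrm{diag}(A,B)+O(\delta)\big].\tag{10}$$
Also $\mathbb E_k|\Delta\beta|^q=O(\epsilon^{q/2})$ for each fixed $q$. This proves (c) and the claims about $\beta$ in (b).

*Functions of $\beta$.* Let $\psi\in\{1,T,T^2\}$, viewed as a function of $y$, and let $n=\pm1$. Put $\mathcal D\psi=\psi''-T\psi'$ and $e=(1,-1)^{\top}$. By (4) and (G2), at $\beta_k$,
$$\nabla(L^n\psi)=L^{n-1}[\psi'e+O(\delta)],\qquad\nabla^2(L^n\psi)=L^{n-2}[\psi''ee^{\top}+O(\delta)].$$
On the segment from $\beta_k$ to $\beta_{k+1}$, both $R$ and $L$ change by a factor of at most $1+|\Delta\beta|$. So the derivatives of $L^n\psi$ of order $i\le3$ are $O\big(L^{n-i}(1+|\Delta\beta|)^4\big)$ there. Taylor's formula and (10) give
$$\mathbb E_k\Delta(L^n\psi)=\epsilon L^{n-2}\big[(A+B)\mathcal D\psi+O(\delta)\big],\qquad\mathbb E_k|\Delta(L^n\psi)|^2\le C\epsilon L^{2n-2}.\tag{11}$$

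*Functions of $w$.* Let $\phi(w)$ be $F(w)$ or $w-2$. In both cases $\phi'$ is $\tfrac12$-Hölder on $[0,8]$. By (8), $\mathbb E_k(g^{(1)})^2=2+T+O(\delta)$. Hence
$$|\Delta\phi|\le C\omega,\qquad\mathbb E_k\Delta\phi=\omega\big[\phi'(w)(T-v)+O(\delta)\big].\tag{12}$$

Now expand the increment of the product $\tau\phi\psi/L$, using $\tau\omega=\epsilon$ and (G4). The cross term $\tau\,\Delta\phi\,\Delta(\psi/L)$ has expectation $O(\epsilon^{3/2}/L^2)$. The term containing $\Delta\tau$ has expectation $O(\delta\epsilon/L)$. Thus
$$\mathbb E_k\Delta\Big(\frac{\tau\phi\psi}L\Big)=\frac\epsilon L\Big[\phi'\psi\,(T-v)+\frac\tau{L^2}\,\phi\,(A+B)\mathcal D\psi+O(\delta)\Big].\tag{13}$$
The same expansion bounds the second moment of this increment by $C(\epsilon^2/L^2+\tau^2\epsilon/L^4)\le C\epsilon$. Together with (11), this completes (b).

*The drift of $\Psi$.* By (10), $\mathbb E_k\Delta m=(\epsilon/L)[f(w)T+O(\delta)]$. The term with $F$ contributes $-(\epsilon/L)[f(w)(T-v)+O(\delta)]$. Adding the remaining terms,
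$$\frac L\epsilon\,\mathbb E_k\Delta\Psi=f(w)v+\lambda\Big[T^2-vT+\frac\tau{L^2}v(A+B)\mathcal DT+\frac\eta{20}(A+B)\mathcal D(T^2)\Big]+O(\delta).$$
Here $\mathcal DT=-3T(1-T^2)$ and $\mathcal D(T^2)=(1-T^2)(2-8T^2)\ge2-10T^2$. So the bracket is at least $\frac1{10}-K|v|$, and
$$\frac L\epsilon\,\mathbb E_k\Delta\Psi\ge\kappa v^2-\lambda K|v|+\frac\lambda{10}-C\delta\ge\frac\lambda{20}-C\delta .$$
For small $\delta$, this gives (a) with $c=\lambda/40$. ∎

**Proof of Proposition 1.** Take $\delta,c,C$ from Lemma 1. For fixed $V_0$, the coordinates of $V_1$ are bounded by a number $\bar V$ that does not depend on $\beta_1$. Choose $k_0\ge3$ such that (G1) and (5) hold for $k\ge k_0$, and
$$\bar V\prod_{j=2}^{k_0-1}(1-\omega_j)\le\delta^2/2 .$$

Let $\mathcal B_s$ be the event that $|\beta_j-(s,s)|\le\sqrt s$ for $2\le j\le k_0$. It has positive probability from every start, because the steps have positive densities. Its probability tends to $1$ if $\beta_1=(s,s)$. It therefore suffices to show that $\mathbb P(\mathcal A\mid\mathcal F_{k_0})\to1$ uniformly on $\mathcal B_s$. We work conditionally on $\mathcal F_{k_0}$, on $\mathcal B_s$, with $s$ large.

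Put $S_k=s+\sum_{j=k_0}^{k-1}\epsilon_j/L_j$. Let $\sigma$ be the first $k\ge k_0$ at which one of the inequalities
$$c_*S_k\le R_k\le C_*S_k,\qquad|D_k|\le\delta R_k\tag{14}$$
fails. Here $C_*=C+3$, and $c_*\le c/2$ is fixed in Step 3 and depends only on $\eta$. For large $s$ we have $\sigma>k_0$.

*Step 1: every step $k_0\le k<\sigma$ is good.* Since $R_k\ge c_*s$, condition (G2) holds. By (8), all gradients used at times $2,\dots,k$ satisfy $(g^{(1)})^2\le7$ and $(g^{(2)})^2\le\delta^2/2$. So the bounds in (G3) hold for both $V_{k-1}$ and $V_k$. Moreover,
$$t_k-t_{k_0}=\sum_{j=k_0}^{k-1}L_j\Delta S_j\le S_k\,\ell(C_*S_k)\le\frac{C_*}{c_*^2}R_kL_k .$$
With $K_*=2C_*/c_*^2$ and $s$ large, we get $t_k\le K_*R_kL_k$. Then (5) gives (G4). This also shows that $\{\sigma=\infty\}\subset\mathcal A$.

*Step 2: the fluctuations are small.* Let $M_k$ be the martingale part of $(\beta_k,D_k,\Psi_k)$, started at $k_0$ and stopped at $\sigma$. By Lemma 1(b), the martingale $\sum_j\Delta M_j/S_j$ has total variance at most
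$$C\,\mathbb E\sum_{k_0\le j<\sigma}\frac{\epsilon_j}{S_j^2}\le C\,\mathbb E\sum_{k_0\le j<\sigma}\frac{\ell(C_*S_j)}{S_j^2}\Delta S_j\le C\int_{s-1}^\infty\frac{\ell(C_*r)}{r^2}\,dr .$$
The last step uses $\Delta S_j\le1$ and the fact that the integrand decreases. The integral tends to $0$ as $s\to\infty$.

Put $\iota=\delta c_*/10$. Doob's inequality and summation by parts show that, with probability tending to $1$,
$$|M_k|\le\iota S_{k-1}\quad\text{for all }k>k_0.\tag{15}$$

*Step 3: (15) implies $\sigma=\infty$.* Suppose that $\sigma<\infty$, and write $S=S_\sigma$. We check that all of (14) holds at time $\sigma$.

First, Lemma 1(b) gives $R_\sigma\le2s+C(S-s)+\iota S\le C_*S$.

Second, $|\beta_\sigma-\beta_{\sigma-1}|\le C+2\iota S_{\sigma-1}\le R_{\sigma-1}/2$. Hence $R_\sigma\ge R_{\sigma-1}/2$ and $L_\sigma\ge L_{\sigma-1}/2$, which gives
$$\tau_\sigma\le2L_{\sigma-1}^2\le8L_\sigma^2 .$$
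Also $L_\sigma\le R_\sigma$ for large $s$. By (9), $\Psi_\sigma\le C'R_\sigma$, where $C'\ge1$ depends only on $\eta$ and not on $c_*$.

On the other hand, $m(s,s)\ge\sqrt2\,s$, so (9) gives $\Psi_{k_0}\ge s$. By Lemma 1(a),
$$\Psi_\sigma\ge s+c(S-s)-\iota S\ge cS/2 .$$
With $c_*=c/(2C')$, we obtain $R_\sigma\ge c_*S$.

Third, let $i$ be the last index in $[k_0,\sigma)$ with $D_i\le L_i$, or $i=k_0$ if there is none. By Lemma 1(c), $D$ has nonpositive drift at the steps strictly between $i$ and $\sigma$. Therefore, for large $s$,
$$D_\sigma\le\ell(C_*S)+2\sqrt s+2C+2\iota S\le3\iota S\le\delta R_\sigma .$$
The same argument bounds $-D_\sigma$. So (14) holds at time $\sigma$, a contradiction. ∎

## Appendix B. Growth of the relative entropy

Here constants may depend on the target, on $\eta$ and on the initialization. Fix $k_1\ge2$ so large that $\epsilon_k$ is small and $\omega_k\le1/2$ for $k\ge k_1$.

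We need a version of $V_k$ that has a density. For Theorem 2(ii), let $\zeta$ be uniform on $[0,1]^d$ and independent of the algorithm. For $k\ge k_1-1$, set
$$W_k=V_k+\chi_k\zeta,\qquad\chi_k=\prod_{j=k_1}^k(1-\omega_j).$$
For Theorem 3(b), set $W_k=V_k$ and $\chi_k=0$. In both cases $W_k$ obeys the same recursion as $V_k$ and stays in a fixed cube. Let $\nu$ be the uniform distribution on that cube, and put
$$H_k=\mathrm{KL}\big(\mathrm{law}(\beta_k,W_{k-1})\,\|\,\pi\otimes\nu\big)\ \ge\ \mathrm{KL}(\mu_k\|\pi).$$

The pair $(\beta_{k_1},W_{k_1-1})$ has a bounded density. In the first case this follows by conditioning on everything except $\zeta$ and $Z_{k_1-1}$. In the second case, given the indices $J_j$, the density of $(V_0,\beta_2,\dots,\beta_{k_1})$ is at most $C\prod_j e^{-c|\Delta\beta_j|^2}$. For a fixed path, $V_0\mapsto V_{k_1-1}$ is affine with a constant nonzero Jacobian, so integrating out the intermediate points gives a bounded density. Since also $\mathbb E|U(\beta_{k_1})|<\infty$, we have $H_{k_1}<\infty$.

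**Lemma 2.** For $k\ge k_1$,
$$H_{k+1}\le H_k+d\,\omega_k+C\big(\omega_k^2+\epsilon_k^2+\epsilon_k\sqrt{\omega_k}+\chi_k\big).$$

*Proof.* We split the step in two. Let $\xi_j=\nabla U_j-\nabla U$ and $\beta'=\beta_k-\epsilon G(W_k)\xi_{J_k}(\beta_k)$.

*From $(\beta_k,W_{k-1})$ to $(\beta',W_k)$.* The index $J_k$ is independent of $(\beta_k,W_{k-1})$. Given $J_k=j$, we first update $W$ with $\beta$ fixed, and then update $\beta$ with $W$ fixed. For small $\epsilon$ both maps are injective, with Jacobians $(1-\omega)^d$ and $\det(I-\epsilon G(W_k)\nabla\xi_j)$.

By change of variables and convexity of relative entropy, the relative entropy increases by at most
$$-d\log(1-\omega)+\mathbb E\big[U(\beta')-U(\beta_k)-\log\det(I-\epsilon G(W_k)\nabla\xi_{J_k})\big].$$
The quantity in brackets equals
$$\epsilon\sum_iG(W_k^{(i)})\big(\partial_i\xi^{(i)}_{J_k}-\xi^{(i)}_{J_k}\partial_iU\big)(\beta_k)+O(\epsilon^2).$$
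Replacing $W_k$ by $W_{k-1}$ costs $O(\epsilon\sqrt\omega)$. The resulting sum has mean zero, because $\sum_j\xi_j\equiv0$.

*From $(\beta',W_k)$ to $(\beta_{k+1},W_k)$.* Let $P_r^w$ be the semigroup of
$$dY=-G(w)\nabla U(Y)\,dr+\sqrt{2G(w)}\,dB,\tag{16}$$
which preserves $\pi$. Given $(\mathcal F_k,J_k,\zeta)$, consider three laws:

- $\mathsf K$, the conditional law of $\beta_{k+1}$;
- $\mathsf Q=\mathcal N\big(\beta'-\epsilon G(W_k)\nabla U(\beta'),\,2\epsilon G(W_k)\big)$;
- $\mathsf P=P^{W_k}_\epsilon(\beta',\cdot)$.

A step with $\mathsf P$ preserves $\pi\otimes\nu$. By the chain rule, convexity and data processing, the actual step increases the relative entropy by at most $\mathbb E\,\mathrm{KL}(\mathsf K\|\mathsf P)$. The Donsker–Varadhan inequality gives
$$\mathrm{KL}(\mathsf K\|\mathsf P)\le2\,\mathrm{KL}(\mathsf K\|\mathsf Q)+\log\mathbb E_{\mathsf Q}\frac{d\mathsf Q}{d\mathsf P}.$$

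The Gaussians $\mathsf K$ and $\mathsf Q$ have variances of order $\epsilon$, with ratios $1+O(\sqrt{\chi_k})$. Their means differ by $O(\epsilon\sqrt{\chi_k}+\epsilon^2)$. So the first term is $O(\chi_k+\epsilon^3)$.

For the second term, pass to path space, with $Y$ the diffusion whose drift is frozen at $\beta'$. By Girsanov's theorem, the density of (16) with respect to the law of $Y$ is $\exp(M-\frac12\langle M\rangle)$, where $M$ is a stochastic integral with
$$\langle M\rangle\le C\epsilon\sup_{r\le\epsilon}|Y_r-\beta'|^2 .$$
Data processing and the Cauchy–Schwarz inequality give
$$\mathbb E_{\mathsf Q}\frac{d\mathsf Q}{d\mathsf P}\le\big(\mathbb Ee^{-2M-2\langle M\rangle}\big)^{1/2}\big(\mathbb Ee^{3\langle M\rangle}\big)^{1/2}\le1+C\epsilon^2 .$$
The last bound holds because $\epsilon^{-1/2}\sup_{r\le\epsilon}|Y_r-\beta'|$ has uniformly Gaussian tails. Adding the two parts proves the lemma. ∎

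**Proof of Theorem 2(ii).** Since $\gamma<1$, we have $\sum_k\chi_k<\infty$ and $\Omega_k\to\infty$. Since $\gamma<2a$, we have $\omega_k^2+\epsilon_k^2+\epsilon_k\sqrt{\omega_k}=o(\omega_k)$. Summing Lemma 2 gives the result. ∎

**Proof of Theorem 3.** In case (b), all increments in Lemma 2 are summable, so $\bar H=\sup_{k\ge k_1}H_k<\infty$.

Fix a bounded Lipschitz function $\phi$ and $r>0$. For large $k$, let $l$ be the largest index with $t_k-t_l\ge r$. Then $l\to\infty$ and $t_k-t_l\to r$. Run (16) from $\beta_l$ with $w=V_{l-1}$, using the Brownian motion whose increments are $\sqrt{\epsilon_j}Z_j$, $j\ge l$.

Because $\sum_j\omega_j<\infty$, we have $\sup_{j\ge l}|G(V_j)-G(V_{l-1})|\to0$ uniformly. The accumulated gradient errors $\sum_{j\ge l}\epsilon_jG(V_{l-1})\xi_{J_j}(\beta_j)$ form a martingale whose variance tends to zero. Since $\nabla U$ is bounded and Lipschitz, Gronwall's inequality gives $\mathbb E|\beta_k-Y_r|^2\to0$.

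Put $h_r(x,w)=|P^w_r\phi(x)-\pi(\phi)|$. For every $q>0$, the Donsker–Varadhan inequality yields
$$\limsup_k|\mu_k(\phi)-\pi(\phi)|\le\sup_{l\ge k_1}\mathbb Eh_r(\beta_l,V_{l-1})\le\frac1q\Big(\bar H+\log\int e^{qh_r}\,d\pi\,d\nu\Big).$$
For each $w$, the diffusion (16) is reversible and ergodic, so $h_r(\cdot,w)\to0$ in $L^2(\pi)$. Since $h_r$ is bounded, the integral tends to $1$ as $r\to\infty$. Letting $q\to\infty$ then proves (b).

For (a), repeat Lemma 2 and this argument with $G=I$ and without the variable $W$. The increments of the relative entropy are then at most $C\epsilon_k^2$. ∎

## Appendix C. The softmax model

Here constants may depend on $n,d,\eta$, the schedule and the initialization. We use Echeverría's theorem [17, Theorem 4.9.17] in the following form. If a diffusion with Lipschitz coefficients has generator $\mathcal L$, and a probability measure $\nu$ satisfies $\int\mathcal Lf\,d\nu=0$ for all $f\in C_c^\infty$, then $\nu$ is stationary.

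We first study an auxiliary process, with law $\mathbb Q$. In it, $V_k$ is still computed from $g_k=\nabla U(\beta_k)$, but the prior is removed from the drift:
$$\beta_{k+1}=\beta_k-\epsilon_kG(V_k)\nabla\Phi(\beta_k)+\sqrt{2\epsilon_kG(V_k)}\,Z_k .$$
Steps 1–4 prove that (7) holds $\mathbb Q$-almost surely. Step 5 restores the prior.

Let $z_k$ be the orthogonal projection of $\beta_k$ on $\mathbf 1^\perp$. Put $A_k=\eta+\sqrt{V_k}$, coordinatewise. The ratio $\rho_k=\omega_k/\epsilon_k$ eventually decreases to zero. The function $\Phi$ is convex, depends only on $z$, and satisfies $\Phi\ge\max(1,c|z|)$. Consequently $|\nabla\Phi|\ge c/2$ for large $|z|$. Let $\pi_0\propto e^{-\Phi}$ on $\mathbf 1^\perp$.

**Step 1: moments of $z_k$.** Put $\tilde A_k=\eta+\sqrt{V_{k-1}+\rho_k}$. Then $\tilde A_k-A_k=o(1)$ and $|\Delta\tilde A_k|\le C\epsilon_k\sqrt{\rho_k}$. For a large constant $h$, consider the Moreau envelope
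$$\mathcal E_k=\min_x\Big\{\Phi(x)+\frac1{2h}\sum_i\tilde A_k^{(i)}\big(\beta_k^{(i)}-x_i\big)^2\Big\}\ \ge1 .$$
Viewing $\tilde A_k$ as a diagonal matrix, the minimizer satisfies $\beta_k-x=h\tilde A_k^{-1}\nabla\Phi(x)$. So $|\beta_k-x|$ and $|\mathcal E_k-\Phi(\beta_k)|$ are at most $Ch$. Using the same $x$ at time $k+1$ gives
$$\Delta\mathcal E_k\le\nabla\Phi(x)\cdot\Delta\beta_k+\frac Ch|\Delta\beta_k|^2+Ch|\Delta\tilde A_k| .$$
By monotonicity of $\nabla\Phi$,
$$\nabla\Phi(x)\cdot\tilde A_k^{-1}\nabla\Phi(\beta_k)\ge\nabla\Phi(x)\cdot\tilde A_k^{-1}\nabla\Phi(x).$$
For large $|z_k|$, the right side exceeds a positive constant independent of $h$.

Fix $h$ large. For large $k$, we then have $\mathbb E_k\Delta\mathcal E_k\le-c\epsilon_k$ when $|z_k|$ is large, and $\mathbb E_k\Delta\mathcal E_k\le C\epsilon_k$ always. The envelope is Lipschitz in $(\beta,\tilde A)$, so $\mathbb E_k|\Delta\mathcal E_k|^q\le C_q\epsilon_k^{q/2}$. Expanding the power gives, for every integer $q\ge2$,
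$$\mathbb E_k\Delta(\mathcal E_k^q)\le\epsilon_k\big(C_q-c_q\mathcal E_k^{q-1}\big).\tag{17}$$
Thus $\mathbb E\mathcal E_k^q=O(k)$ for every $q$. Jensen's inequality improves this to $\mathbb E\mathcal E_k^q\le k^{o(1)}$. The Borel–Cantelli lemma gives $|z_k|\le k^{o(1)}$ almost surely.

Take $q=5$ in (17), multiply by $\rho_k$ and sum. The sums $-\sum_k\rho_k\Delta(\mathcal E_k^5)$ are bounded above, because $\rho_k$ eventually decreases. The martingale part is $o(\Omega_K)$ almost surely, because
$$\sum_k\rho_k^2\,\epsilon_k\,k^{o(1)}/\Omega_k^2<\infty.\tag{18}$$
Write $\langle X\rangle_K=\Omega_K^{-1}\sum_{k\le K}\omega_kX_k$. We conclude that $\sup_K\langle|z|^4\rangle_K<\infty$ almost surely.

**Step 2: averaging.** Let $\mathcal L_V=\sum_iG(V^{(i)})(\partial_i^2-\partial_i\Phi\,\partial_i)$. Let $f$ be a smooth compactly supported function of either $\beta$ or $z$, and let $\phi$ be a polynomial. Then
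$$\mathbb E_k\Delta f(\beta_k)=\epsilon_k\big[\mathcal L_{V_k}f(\beta_k)+o(1)\big].$$
Multiply by $\rho_k\phi(V_k)$ and sum by parts. The total variation of $\rho_k\phi(V_k)$ up to time $K$ is $O\big(1+\sum_{k\le K}\rho_k\omega_k\big)=o(\Omega_K)$. The martingale part is $o(\Omega_K)$ by (18). Hence
$$\langle\phi(V)\,\mathcal L_Vf(\beta)\rangle_K\to0$$
almost surely, simultaneously for a countable dense family of pairs $(f,\phi)$. We now disintegrate limits of the weighted occupation measures with respect to $V$ and apply Echeverría's theorem in two ways.

First take $f$ to be a function of $z$. For every $V$, the projected diffusion is nondegenerate on $\mathbf 1^\perp$ and has the unique stationary law $\pi_0$. The occupation measures of $(z_k,V_k)$ are tight by Step 1, so each limit point has the form $\pi_0\otimes\nu'$.

Next take $f\in C_c^\infty(\mathbb R^d)$. The full diffusion with generator $\mathcal L_V$ has no stationary law. Indeed, $\sum_i\partial_i\Phi=0$ makes $\sum_iY^{(i)}/G(V^{(i)})$ a multiple of a Brownian motion. So every vague limit of the occupation measures of $(\beta_k,V_k)$ is zero. Combined with tightness of $z_k$, this shows that each coordinate of $\beta_k$ spends a vanishing weighted fraction of time in any bounded interval. The gradient of the prior term is bounded and vanishes as all coordinates become large. Therefore
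$$\langle|g-\nabla\Phi(z)|\rangle_K\to0.\tag{19}$$

Put $V_*=\pi_0\big((\partial_1\Phi)^2\big)$; its value is computed in Step 4. Telescoping the bounded sequence $|V_k-V_*\mathbf 1|^2$ gives
$$\langle(V-V_*\mathbf 1)\cdot(g\circ g-V)\rangle_K\to0 .$$
By (19) and the product form of the limit, $\int|V-V_*\mathbf 1|^2d\nu'=0$. So the occupation measures of $(z_k,V_k)$ converge to $\pi_0\otimes\delta_{V_*\mathbf 1}$.

**Step 3: the weighted mean.** Define
$$m_k=\frac{A_{k-1}\cdot\beta_k}{A_{k-1}\cdot\mathbf 1},\qquad q_k=\frac{A_k-A_{k-1}}{\omega_k}.$$
Since $\sum_i\partial_i\Phi=0$, we have the exact identity
$$\Delta m_k=\omega_kX_k+\frac{\sqrt{2\epsilon_kA_k}\cdot Z_k}{A_k\cdot\mathbf 1},\qquad X_k=\frac{q_k\cdot(\beta_k-m_k\mathbf 1)}{A_k\cdot\mathbf 1}.\tag{20}$$
The condition $\gamma<(1+a)/2$ is equivalent to
$$\sum_k\epsilon_k/\Omega_k^2<\infty.\tag{21}$$
So the Gaussian terms in (20) sum to $o(\Omega_K)$ almost surely.

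To average $X_k$ we need uniform integrability. For $k\ge2$, all coordinates of $V_k$ are almost surely positive, because $\beta_k$ has a density and $\partial_iU$ is a nonzero analytic function. In each coordinate,
$$q_k=\frac{g_k^2-V_{k-1}}{\sqrt{V_k}+\sqrt{V_{k-1}}},\qquad q_k^2\le C\Big(1+\frac{g_k^2}{V_k}\Big).$$
The inequality $1-x\le-\log x$ gives, for large $k$,
$$\frac{\omega_kg_k^2}{V_k}\le\log\frac{V_k}{V_{k-1}}-\log(1-\omega_k).$$
Summing shows that $\sup_K\langle|q|^2\rangle_K<\infty$. Since $|X_k|\le C|q_k||z_k|$, Hölder's inequality and Step 1 give $\sup_K\langle|X|^{4/3}\rangle_K<\infty$.

We may therefore pass to the limit using Step 2. By symmetry of $\pi_0$ under permutations,
$$\frac{m_K}{\Omega_K}\longrightarrow\frac{\mathrm{Cov}_{\pi_0}\big((\partial_1\Phi)^2,\,z^{(1)}\big)}{2\sqrt{V_*}\,(\eta+\sqrt{V_*})}.\tag{22}$$
Also $|\beta_k-m_k\mathbf 1|\le C|z_k|=o(\Omega_k)$.

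**Step 4: the constant.** Under $\pi_0$, the vector $p=\mathrm{softmax}(z)$ is $\mathrm{Dirichlet}(n,\dots,n)$. Put $\Gamma=\partial_1\Phi=nd\,p_1-n$ and $s=\log\big(p_1/(1-p_1)\big)$. The density of $s$ is proportional to $p_1^n(1-p_1)^{n(d-1)}$, and its logarithmic derivative is $-\Gamma$. Integration by parts gives $\mathbb E[\Gamma^2f(s)]=\mathbb E[(\Gamma f)'(s)]$, where $\Gamma'=nd\,p_1(1-p_1)$.

Taking $f=1$ gives $V_*=n^2(d-1)/(nd+1)$.

Now take $f=s-\mathbb Es$, and note that $\mathbb E\Gamma=0$. Weighting by $p_1(1-p_1)$ raises both parameters of the Beta law of $p_1$ by one. By the recurrence of the digamma function,
$$\mathrm{Cov}(\Gamma^2,s)=V_*\Big(\frac1n-\frac1{n(d-1)}\Big).$$
Finally, $z^{(1)}=\frac1d\sum_{j\ne1}\log(p_1/p_j)$, and the ratios $p_j/(1-p_1)$ are independent of $p_1$. Hence
$$\mathrm{Cov}(\Gamma^2,z^{(1)})=\frac{d-1}d\,\mathrm{Cov}(\Gamma^2,s)=V_*\,\frac{d-2}{nd}.$$
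Substituting in (22) proves (7) $\mathbb Q$-almost surely.

**Step 5: restoring the prior.** Under the true law $\mathbb P$ and under $\mathbb Q$, $V_k$ is the same function of $\beta_1,\dots,\beta_k$. The likelihood ratio of $(\beta_2,\dots,\beta_{K+1})$ is therefore
$$\exp\Big(-\sum_{k\le K}r_k\cdot Z_k-\frac12\sum_{k\le K}|r_k|^2\Big),\qquad r_k=\sqrt{\epsilon_kG(V_k)/2}\;(\nabla U-\nabla\Phi)(\beta_k).$$
Since $d\ge3$, the limit in (7) is positive. So $|r_k|^2=O(\epsilon_k/\Omega_k^2)$ $\mathbb Q$-almost surely, and this is summable by (21).

The likelihood ratio thus converges $\mathbb Q$-almost surely to a strictly positive limit $\mathcal Z$. This limit is the density of the absolutely continuous part of $\mathbb P$ with respect to $\mathbb Q$. The event (7) has $\mathbb Q$-probability one, so its $\mathbb P$-probability is at least $\mathbb E_{\mathbb Q}\mathcal Z>0$. This proves Theorem 4. ∎
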